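\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\OPT}{\mathrm{OPTNC}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Coreset Spectral Clustering by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coreset spectral clustering partitions a small weighted sample of a graph and extends the labels to all vertices. Jourdan, Schwartzman, Macgregor and Sun showed that, for the trace form of the normalised cut, this turns an $\alpha$-approximation on an $\epsilon$-coreset into an $\alpha\frac{1+\epsilon}{1-\epsilon}$-approximation on the input. Their proof uses four lemmas. We prove the same bound for the same algorithm from one identity, obtained by completing a square. The identity shows that the normalised cut and the kernel $k$-means cost are the two partial minima of one function, and the theorem is then a single chain of inequalities. The proof relies on no cited result.
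\end{abstract}

\section{Introduction}

The normalised cut and kernel $k$-means are two formulations of one clustering problem~\cite{DGK04}. The first assigns a value to a partition of a graph, and the second assigns a value to $k$ centres in a Hilbert space. A coreset is a reweighted subset of the data on which every choice of centres has nearly its original value. Small coresets exist for all kernels~\cite{JKLZ}.

Jourdan, Schwartzman, Macgregor and Sun~\cite{JSMS} used such coresets to accelerate spectral clustering. Their algorithm builds a graph on the coreset, partitions it, and gives each input vertex the label of the nearest centroid. Its analysis has to join two guarantees of different types: the solver's is about partitions, while the coreset's is about centres.

In this paper, we treat the partition and the centres as independent variables of one function. Minimising over the centres gives the normalised cut, and minimising over the partition gives the kernel $k$-means cost, so both guarantees become statements about that function.

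\subsection{Our results}

\paragraph{A shorter proof.}
In Section~\ref{sec:csc}, we prove Theorem~1 of~\cite{JSMS} with the same constant, for every $\epsilon$-coreset and every $\alpha$-approximation algorithm. The argument is simpler than the original in two places.

First, the original makes two separate calculations. One matches the cost at the centroids with a matrix trace (Lemma~B.1 there), and the other shows that centroids are the best centres (Lemma~5.1 there). We expand a single square at an arbitrary centre. The normalised cut appears as the constant term and the remainder is visibly nonnegative, which gives both facts at once.

Second, the original proves one transfer lemma in each direction between the two graphs (Lemmas~B.2 and~B.3 there). For the second it chooses an optimal partition of the input and builds from it a comparison partition of the coreset. We need neither partition. Exchanging two minima writes both optima as minima over the same space of centres, where the coreset inequality compares them directly.

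\paragraph{The scope of the statement.}
As in the equivalence used in~\cite{JSMS}, cuts in the coreset graph are normalised by the coreset weights. Lemma~\ref{lem:rowsums} shows that this choice is needed: the stated bound fails if they are normalised by the row sums of the coreset adjacency matrix. This observation plays no part in the proof.

\section{Related work}

Our ingredients are all classical, and our contribution is to arrange them so that one calculation suffices.

For the normalised cut, the link with weighted $k$-means is due to Bach and Jordan~\cite{BJ} and Dhillon, Guan and Kulis~\cite{DGK04}; indefinite matrices are handled by a diagonal shift~\cite{DGK07}. The two-variable function we use is the one that Lloyd's algorithm~\cite{Lloyd} minimises alternately, and Bach and Jordan already wrote their spectral cost as a minimum over centres. The treatment closest to ours is that of Tang et al.~\cite[Section~1.2.2]{Tang}, who call this function the mixed objective and derive the pairwise objective by substituting the optimal centres. Our Lemma~\ref{lem:square} merges this equivalence with the usual centroid identity (see, for example,~\cite{Kanungo}).

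For coresets~\cite{HM}, the loss of $\frac{1+\epsilon}{1-\epsilon}$ when optimising over centres is standard~\cite[Theorem~2.1]{BLK}, and both our proof and that of~\cite{JSMS} follow this pattern. Jiang et al.~\cite{JKLZ} constructed coresets for general kernels and applied them to spectral clustering. Prabhu et al.~\cite{PSS} obtained smaller $k$-means summaries that preserve only approximation guarantees, using a different lifting step. Coreset spectral clustering has also been extended to dynamic graphs~\cite{Dyn}; we have not seen the proofs of that extension. The only earlier proof of Theorem~\ref{thm:main} known to us is the one in~\cite{JSMS}.

\section{Preliminaries}

Let $V$ be a finite set and $K$ a positive semi-definite matrix indexed by $V$. Fix a feature map $\phi$ from $V$ to a real Hilbert space $\Hi\neq\{0\}$, so that $K_{xy}=\ip{\phi(x)}{\phi(y)}$. A \emph{weighted set} $(X,w)$ is a nonempty set $X\subseteq V$ with positive weights. We write $W$ for the diagonal matrix of weights, $w(\pi)$ for the total weight of $\pi\subseteq X$, and $K(X)$ for the principal submatrix of $K$ on $X$. A \emph{$k$-partition} $\Pi=(\pi_1,\dots,\pi_k)$ of $X$ is a list of disjoint sets with union $X$. We allow empty parts, since labelling by nearest centres can produce them, and return to this point after the proof.

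\begin{definition}[centroids]
The centroid of a nonempty set $\pi\subseteq X$ is $m(\pi)=\frac{1}{w(\pi)}\sum_{x\in\pi}w(x)\phi(x)$.
\end{definition}

\begin{definition}[kernel $k$-means objective]
The cost of centres $C=(c_1,\dots,c_k)\in\Hi^k$ on $(X,w)$ is
\[
\cost_{X,w}(C)=\sum_{x\in X}w(x)\min_{j}\norm{\phi(x)-c_j}^2 .
\]
\end{definition}

\begin{definition}[normalised cut objective]
For a symmetric matrix $A$ indexed by $X$ and a $k$-partition $\Pi$ of $X$, let
\begin{equation}\label{eq:nc}
\NC_{A,W}(\Pi)=\sum_{j:\,\pi_j\neq\emptyset}\Bigg(\sum_{x\in\pi_j}\frac{A_{xx}}{w(x)}-\frac{1}{w(\pi_j)}\sum_{x,y\in\pi_j}A_{xy}\Bigg).
\end{equation}
Its minimum over all $k$-partitions is denoted by $\OPT_{A,W}(k)$.
\end{definition}

This is the objective $\tr(W^{-1}A)-\tr(Z^TW^{-1/2}AW^{-1/2}Z)$ of Theorem~1 in~\cite{JSMS} written out, as the columns of $W^{-1/2}Z$ are by definition the vectors $\mathbf{1}_{\pi_j}/\sqrt{w(\pi_j)}$. When $w$ gives the degrees and no part is empty, it equals the sum of the conductances of the parts plus the constant $\tr(W^{-1}A)-k$.

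\begin{definition}[$\epsilon$-coresets]
Let $0<\epsilon<1$. A weighted set $(V',w')$ is an $\epsilon$-coreset of $(V,w)$ if
\begin{equation}\label{eq:coreset}
(1-\epsilon)\,\cost_{V,w}(C)\le\cost_{V',w'}(C)\le(1+\epsilon)\,\cost_{V,w}(C)\qquad\text{for all }C\in\Hi^k .
\end{equation}
\end{definition}

By continuity, it makes no difference whether the $k$ centres are required to be distinct.

\section{Coreset Spectral Clustering}\label{sec:csc}

This section contains the whole proof. We first relate the two objectives on an arbitrary weighted set, and then apply the relation to the input graph and its coreset.

\paragraph{One function for both objectives.}
For a weighted set $(X,w)$, a $k$-partition $\Pi$ of $X$ and centres $C\in\Hi^k$, put
\[
F(\Pi,C)=\sum_{j=1}^k\sum_{x\in\pi_j}w(x)\norm{\phi(x)-c_j}^2 .
\]

\begin{lemma}\label{lem:square}
If $A=WK(X)W$, then
\[
F(\Pi,C)=\NC_{A,W}(\Pi)+\sum_{j:\,\pi_j\neq\emptyset}w(\pi_j)\,\norm{c_j-m(\pi_j)}^2 .
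\]
\end{lemma}

\begin{proof}
For a nonempty part $\pi$ with weight $s$, centroid $m$ and centre $c$,
\[
\sum_{x\in\pi}w(x)\norm{\phi(x)-c}^2
=\sum_{x\in\pi}w(x)K_{xx}-2s\ip{m}{c}+s\norm{c}^2
=\bigg(\sum_{x\in\pi}w(x)K_{xx}-\frac{\norm{sm}^2}{s}\bigg)+s\norm{c-m}^2 .
\]
Since $A_{xy}=\ip{w(x)\phi(x)}{w(y)\phi(y)}$, we have $w(x)K_{xx}=A_{xx}/w(x)$ and $\norm{sm}^2=\sum_{x,y\in\pi}A_{xy}$. The bracket is therefore the term of $\pi$ in~\eqref{eq:nc}. Now sum over the parts.
\end{proof}

The two objectives are thus the partial minima of $F$:
\begin{align}
\NC_{A,W}(\Pi)&=\min_C F(\Pi,C),&&\text{attained at the centroids of $\Pi$};\label{eq:a}\\
\cost_{X,w}(C)&=\min_\Pi F(\Pi,C),&&\text{attained by any nearest-centre labelling}.\label{eq:b}
\end{align}
Here \eqref{eq:a} is read off from the lemma, and \eqref{eq:b} holds because each point chooses its label independently. Minimising $F$ over both variables, in either order, gives
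\begin{equation}\label{eq:c}
\OPT_{A,W}(k)=\min_C\cost_{X,w}(C).
\end{equation}

\paragraph{The input graph and the coreset graph.}
Let $G=(V,E)$ be an undirected graph with nonnegative edge weights, possibly with loops. Let $A_G$ be its adjacency matrix, $w_G>0$ its degrees and $D_G$ its degree matrix. Algorithm~\ref{alg:csc} is the algorithm of~\cite{JSMS}.\footnote{The labelling step is printed there with $V'$ in place of $V$. The theorem and its proof there label all of $V$.} It uses the kernel $K=D_G^{-1}A_GD_G^{-1}$, which has to be positive semi-definite for the coreset and the centroids to be defined. If it is not, then, as in~\cite{DGK07,JSMS}, $A_G$ stands throughout for a positive semi-definite shift $A_G+\sigma D_G$, with $D_G$ unchanged. The coreset graph $H$ is obtained by the substitution of~\cite[Section~5]{JSMS}, namely $A_H=W_HK(V')W_H$ and $D_H=W_H$.

\begin{theorem}[{\cite[Theorem~1]{JSMS}}]\label{thm:main}
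Suppose that \textsc{SpectralClustering} is an $\alpha$-approximation algorithm for the objective~\eqref{eq:nc}. Then the $k$-partition $\Pi'$ of $V$ produced by Algorithm~\ref{alg:csc} satisfies
\[
\NC_{A_G,D_G}(\Pi')\le\alpha\cdot\frac{1+\epsilon}{1-\epsilon}\cdot\OPT_{A_G,D_G}(k).
\]
The time taken is that of one coreset construction, one call to \textsc{SpectralClustering} and one labelling of $V$.
\end{theorem}

\begin{algorithm}[ht]
\caption{\textsc{Coreset Spectral Clustering}~\cite{JSMS}}\label{alg:csc}
\begin{algorithmic}[1]
\State \textbf{Input:} $A_G$, $D_G$, $k$, $\epsilon$
\State $(V',w_H)\gets$ an $\epsilon$-coreset of $(V,w_G)$ for the kernel $K=D_G^{-1}A_GD_G^{-1}$
\State $A_H\gets W_HK(V')W_H$ and $D_H\gets W_H$
\State $\Pi\gets\textsc{SpectralClustering}(A_H,D_H,k)$
\State $C\gets$ the $w_H$-centroids of the parts of $\Pi$ \Comment{an empty part repeats another centroid}
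\State \Return the partition $\Pi'$ that sends each $x\in V$ to a centre in $C$ nearest to $\phi(x)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $A_G$ and $A_H$ have the form $WK(X)W$, so \eqref{eq:a}--\eqref{eq:c} hold for $(V,w_G)$ and for $(V',w_H)$. Marking the two cases by subscripts $G$ and $H$, we have
\begin{align*}
(1-\epsilon)\,\NC_G(\Pi')
&\le(1-\epsilon)\,F_G(\Pi',C)=(1-\epsilon)\,\cost_G(C)&&\text{by \eqref{eq:a}, \eqref{eq:b}}\\
&\le\cost_H(C)\le F_H(\Pi,C)=\NC_H(\Pi)&&\text{by \eqref{eq:coreset}, \eqref{eq:b}, \eqref{eq:a}}\\
&\le\alpha\min\cost_H&&\text{by the choice of $\Pi$ and \eqref{eq:c}}\\
&\le\alpha(1+\epsilon)\min\cost_G=\alpha(1+\epsilon)\,\OPT_G(k)&&\text{by \eqref{eq:coreset}, \eqref{eq:c}}.
\end{align*}
For the running time, each entry of $K$ or $A_H$ is an entry of $A_G$ rescaled by vertex weights, and can be computed in constant time when it is read. The remaining work consists of the three stages in the statement.
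\end{proof}

\paragraph{Empty parts.}
Suppose that exactly $k\le|V'|$ nonempty parts are required. Start from a partition and its centroids, and move one vertex from a part of size at least two into an empty part, letting it keep its old centre. This leaves $F$ unchanged, so by~\eqref{eq:a} the normalised cut does not increase. Hence both optima are unaffected by the requirement, and $\Pi'$ can be refined to $k$ nonempty parts with the same bound.

\paragraph{Why the statement takes this form.}
The objective in Theorem~\ref{thm:main} has to include the diagonal shift whenever one is used. For two disjoint edges and $k=2$, the unshifted optimum is $-2$, and the bound would ask for a value below the optimum. The choice $D_H=W_H$ is also needed, as the next lemma shows. Its proof is in Appendix~\ref{app:supp}.

\begin{lemma}\label{lem:rowsums}
If $D_H$ is replaced by the diagonal matrix of row sums of $A_H$, then the bound of Theorem~\ref{thm:main} can fail, even with $A_G$ positive definite, $|V|=4$, $k=3$, $\alpha=1$ and $\epsilon=\frac12$.
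\end{lemma}

\appendix

\section{Supplementary proofs}\label{app:supp}

This appendix verifies the counterexample announced in Section~\ref{sec:csc}. Theorem~\ref{thm:main} does not depend on it.

\begin{proof}[Proof of Lemma~\ref{lem:rowsums}]
On $V=\{1,2,3,4\}$, take the positive definite matrix
\[
A_G=\begin{pmatrix}90&9\\9&1\end{pmatrix}\oplus\begin{pmatrix}126&9\\9&1\end{pmatrix},
\]
whose degrees are $(99,10,135,10)$. Let $V'=V$ and $W_H=SD_G$, where $S=\mathrm{diag}(\frac12,\frac32,\frac32,\frac12)$. Every weight changes by a factor in $[\frac12,\frac32]$, so this is a $\frac12$-coreset, and $A_H=SA_GS$.

Let $A$ be either $A_G$ or $A_H$, normalised by its row sums $d$, and put $a_x=A_{xx}/d(x)<1$. Refining a partition does not increase its value, so some optimal $3$-partition consists of a pair $\{x,y\}$ and two singletons. Singletons contribute zero to~\eqref{eq:nc}. If the pair is a connected component, its value is $a_x+a_y-1<\min(a_x,a_y)$. Otherwise its value is
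\[
\frac{d(y)a_x+d(x)a_y}{d(x)+d(y)}\ge\min(a_x,a_y),
\]
which exceeds the value of one of the components. The optimal pair is therefore a component, and the candidates have the following values:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cc}
 & \{1,2\} & \{3,4\}\\ \hline
A_G & \frac{10}{11}+\frac1{10}-1=\frac1{110} & \frac{14}{15}+\frac1{10}-1=\frac1{30}\\
A_H & \frac{10}{13}+\frac14-1=\frac1{52} & \frac{42}{43}+\frac1{28}-1=\frac{15}{1204}
\end{array}
\]
Thus $\OPT_{A_G,D_G}(3)=\frac1{110}$. Since $\frac{15}{1204}<\frac1{52}$, an exact solver on $H$ may return $\Pi=(\{1\},\{2\},\{3,4\})$.

The labelling step keeps this partition. Vertices $1$ and $2$ coincide with their own centroids and with no other, as $K$ is positive definite. For the other two, $(K_{33},K_{34},K_{44})=(56,54,81)/8100$. Each is within squared distance $\norm{\phi(3)-\phi(4)}^2=29/8100$ of their common centroid, and by orthogonality at squared distance at least $56/8100$ from $\phi(1)$ and $\phi(2)$. Hence $\Pi'=\Pi$ and
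\[
\NC_{A_G,D_G}(\Pi')=\frac1{30}>\frac{3}{110}=\frac{1+\epsilon}{1-\epsilon}\cdot\OPT_{A_G,D_G}(3).\qedhere
\]
\end{proof}

\end{document}
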